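# ON THE JOINT EIGENVALUE DISTRIBUTION AND THE CONNECTED CORRELATIONS OF WIGNER MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric and complex Hermitian $N\times N$ Wigner matrices with subexponential entries. For any $D$, if the entries have a Gaussian component of variance at least $N^{-c}$, with $c>0$ depending on $D$, we find the joint distribution of all $N$ eigenvalues up to $O(N^{-D})$ in total variation. It is the Gaussian one multiplied by a function of finitely many traces. With no Gaussian component assumed, we deduce a cluster bound and a comparison with the Gaussian ensembles for the connected correlations of every order of the eigenvalue density, smoothed on the scale $1/N$ at arbitrary energies in the bulk.

---

Large random matrices have served as models of complicated spectra since the work of E. Wigner [26]. Their local statistics were first computed for ensembles whose joint eigenvalue density $\pi_N$ is known in closed form. For the Gaussian orthogonal ($\beta=1$) and unitary ($\beta=2$) ensembles it is

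$$\pi_N^G(\lambda)=Z_N^{-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\exp\Big(-\frac{\beta N}{4}\sum_i\lambda_i^2\Big).\tag{1}$$

This formula yields the correlation functions of all orders at all distances [21].

For arbitrary independent entries, such as $\pm1$, no formula of this kind is available. A. Boutet de Monvel and A. Khorunzhy [7] therefore proposed to test universality on the eigenvalue density smoothed on a scale $N^{-\alpha}$, $0<\alpha<1$. They observed that its covariance reproduces the inverse-square tail of Dyson's two-point function.

Much has been proved since. He and Knowles obtained the Gaussian fluctuations for all $\alpha<1$ [14] and the smoothed two-point function at mesoscopic separations [15]. Local universality was proved in [18, 11, 24, 12], at fixed energy in both symmetry classes in [5], and recently through loop equations in [6]. Extreme gaps are treated in [4].

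The mesoscopic theorems do not resolve single eigenvalues. The local theorems do not control long distances, an obstacle discussed in [9]. Indeed, the connected correlation of $k$ microscopic windows at macroscopic distances is $O(N^{-k})$ in the Gaussian case, far below the error terms of those theorems.

Our goal is to recover $\pi_N$ itself, accurately enough to treat correlations of every order.

Let $H=(N^{-1/2}w_{ij})$ be real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$). We call $H$ a Wigner matrix if the $w_{ij}$, $i\le j$, are independent and centred, with one law above the diagonal and one on it, and

$$\mathbf E|w_{12}|^2=1,\qquad \mathbf E|w_{ij}|^m\le (C_0m)^{C_0m}\quad(m\ge1).\tag{2}$$

For $\beta=2$ we also require $\mathbf Ew_{12}^2=0$. The laws may depend on $N$, and all constants may depend on $C_0$.

Put $a=2/\beta$. Let $V$ be the Gaussian Wigner matrix with $\mathbf Ew_{11}^2=a$, whose eigenvalue density is (1). We say that $H$ has a *Gaussian component* $s$ if it has the law of $\sqrt{1-s}\,H'+\sqrt s\,V$ with an independent Wigner matrix $H'$.

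Let $\Delta$ be the constant-coefficient second-order operator such that $\mathbf ER(B+V)=(e^{\Delta/2}R)(B)$ for polynomials $R$. Write ${:}f{:}=e^{-\Delta/2}f$ for Wick ordering, and set

$$p_j=\operatorname{Tr}H^j,\qquad x_j=p_j/\sqrt{aj},\qquad X_j={:}x_j{:}\,.$$

Thus $X_1=x_1$ and $X_2=(p_2-N-a+1)/\sqrt{2a}$. Define

$$\sigma_1^2=\frac{\mathbf Ew_{11}^2}{a},\quad \sigma_2^2=\frac{\mathbf E|w_{12}|^4-1}{a},\quad \mu_2=\sqrt{\frac a2}\,(\sigma_1^2-1),\quad \mu_4=\frac{\sqrt a}{2}(\sigma_2^2-1),$$

and, when $\sigma_1\sigma_2>0$,

$$\Psi=\frac1{\sigma_1\sigma_2}\exp\Big(\frac{X_1^2+X_2^2}{2}-\frac{X_1^2}{2\sigma_1^2}-\frac{(X_2-\mu_2)^2}{2\sigma_2^2}+\mu_4X_4-\frac{\mu_4^2}{2}\Big).\tag{3}$$

Given $K$, put $X=(X_1,\dots,X_K)$ and $\chi=\chi_0(|X|/\sqrt N)$. Here $\chi_0$ is a fixed smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

**Theorem 1.** *For every $D$ there are $K$, $c>0$ and a polynomial*

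$$P=1+\sum_{m=1}^{K}N^{-m/2}P_m(X_1,\dots,X_K)$$

*with the following properties. The coefficients of the $P_m$ are fixed polynomials in $\sigma_1^{-2}$, $\sigma_2^{-2}$ and finitely many moments of $w_{11},w_{12}$. If $H$ has a Gaussian component $s\ge N^{-c}$, then its joint eigenvalue density satisfies*

$$\int\big|\pi_N-W\pi_N^G\big|\,d\lambda\le CN^{-D},\qquad W=\chi\Psi P.\tag{4}$$

Now fix $k$, $E_*<2$ and $f_1,\dots,f_k\in C_c^\infty(\mathbf R)$. For $-E_*\le E_1\le\dots\le E_k\le E_*$ consider the densities smoothed with $\alpha=1$,

$$F_i=\sum_l f_i\big(N(\lambda_l-E_i)\big).$$

The next two theorems need no Gaussian component and are uniform in the $E_i$.

**Theorem 2.** *Let $H$ be a Wigner matrix with $\sigma_1,\sigma_2$ bounded away from zero, and let $W$ be as in Theorem 1. Then*

$$\mathbf E(F_1\cdots F_k)(H)=\mathbf E(WF_1\cdots F_k)(V)+O(N^{k-D}).$$

**Theorem 3.** *Let $H$ be any Wigner matrix, and let $\kappa_H$ and $\kappa_V$ be the joint cumulants of $F_1,\dots,F_k$ for $H$ and $V$. Then*

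$$|\kappa_H-\kappa_V|\le\frac CN\prod_{i=1}^{k-1}\frac1{1+N(E_{i+1}-E_i)}.\tag{5}$$

*For $k\ge2$ one also has*

$$|\kappa_H|\le\frac{C}{1+N(E_k-E_1)}\prod_{i=1}^{k-1}\frac1{1+N(E_{i+1}-E_i)}.\tag{6}$$

*Remark.* The right side of (5) is smaller than that of (6) by a factor of order $N^{-1}+E_k-E_1$. When $\sigma_2\ne1$, the factor $1/N$ cannot be improved even for $k=1$. Otherwise integration over $E_1$ would remove the known fourth-cumulant term from the mean of linear statistics [20].

Theorem 1 says that, to any polynomial accuracy, the spectrum remembers the law of the entries only through finitely many traces. If $\sigma_1=\sigma_2=1$, then $\Psi=1$, and the whole spectrum of $H$ is within $O(N^{-1/2})$ of that of $V$ in total variation. This covers all spectral statistics at once, including discontinuous ones and those at the edge. Some smoothness assumption is necessary, since discrete entries give a discrete eigenvalue law.

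Theorem 3 includes $\pm1$ entries, for which $\sigma_2=0$. The energies may form clusters on any number of scales. By (6) and the formula for cumulants of products, two products of local statistics separated by $\tau$ mean spacings have covariance $O(\tau^{-2})$. We know of no earlier version of (4), or of (5) and (6) for general $k$.

The proofs use the following known facts. For every $\varepsilon,D>0$ and large $N$, with probability at least $1-N^{-D}$,

$$\sum_i(\lambda_i-\gamma_i)^2\le N^{-1+\varepsilon},\qquad \sup_{|E|\le2}\max_{i,j}\big|G_{ij}(E+iN^{-1+\varepsilon})\big|\le2.\tag{7}$$

Here the $\lambda_i$ are ordered, the $\gamma_i$ are the quantiles of the semicircle law, and $G(z)=(H-z)^{-1}$; see [13, 3]. We also use Wick's formula and hypercontractivity [16], Gaussian concentration [1], and the formulas for the Gaussian ensembles recalled below.

The method is as follows. We first compare $H$ and $V$ on conjugation-invariant polynomials whose degree is a small power of $N$. This is a low-degree likelihood ratio computation, in the spirit of [19]. Gaussian noise makes every bounded function close to such a polynomial, by a tail-space estimate of the kind proved in [22]. Rigidity and Wang's Harnack inequality [25] transfer this approximation from $V$ to $H$; a related use of rigidity appears in [12]. We then remove the Gaussian component by extrapolation, which combines the ideas of four-moment matching [24] and reverse heat flow [11]. Finally, we exchange the weight $W$ for a change of variables, as is done for invariant ensembles in [17, 2].

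We begin with the Gaussian calculus. The norm $\|\cdot\|_p$ refers to the law of $V$, and $p'$ is the conjugate exponent. Throughout, $n=\lfloor N^{c_1}\rfloor$, where $c_1>0$ is sufficiently small in terms of $K$ and $D$.

An invariant polynomial of degree at most $n$ in the matrix entries is a unique polynomial in the $x_j$. Put $\widehat R=e^{\Delta/2}R$ and $\partial_j=\partial/\partial x_j$. Let $\|\cdot\|_*$ be the Hilbert norm in which the monomials $\prod_j x_j^{m_j}$ are orthogonal, with squared norms $\prod_j m_j!$. In degree at most $n$,

$$\|\partial_jf\|_*\le\sqrt n\,\|f\|_*,\qquad |f(\xi)|\le\min\big\{e^{|\xi|^2/2},\,2(1+|\xi|)^n\big\}\|f\|_*.\tag{8}$$

Define $\Gamma$ by $2\Gamma(f,g)=\Delta(fg)-f\Delta g-g\Delta f$. With $p_0=N$, direct differentiation gives

$$\Delta p_j=\frac jN\sum_{i+l=j-2}\big(p_ip_l+(a-1)p_{j-2}\big),\qquad \Gamma(p_j,\Phi)=ajL_{j-1}\Phi\tag{9}$$

for invariant $\Phi$, where $L_i=N^{-1}\sum_l\lambda_l^i\,\partial/\partial\lambda_l$.

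Let $T_t=e^{t\mathcal L}$ be the Ornstein–Uhlenbeck semigroup, $T_t\Phi(B)=\mathbf E\Phi(e^{-t}B+\sqrt{1-e^{-2t}}\,V)$. Then $\mathcal LX_j=-jX_j$, so under the law of $V$

$$j\,\mathbf E[X_j\Phi]=\mathbf E\,\Gamma(X_j,\Phi).\tag{10}$$

By (9), $\Delta$ preserves the ring of polynomials in $1/N,p_1/N,p_2/N,\dots$. Hence $X_j/N$ belongs to this ring. By triangularity, the ring is also generated by $1/N$ and the $X_j/N$. The chain rule now gives

$$\Gamma(X_j,\Phi)=jL^{(j)}\Phi+\frac1N\sum_{i<j}U_{ji}L_i\Phi,\qquad \Gamma(X_j,X_l)=j\delta_{jl}+\frac1NU'_{jl}.\tag{11}$$

Here $L^{(j)}$ is a fixed real linear combination of $L_0,\dots,L_{j-1}$, and $U,U'$ are fixed polynomials in $1/N,X_1,X_2,\dots$. The constant $j\delta_{jl}$ is identified by (10) and part (a) of the next lemma.

Put

$$e_\xi=\exp(\xi\cdot X-\xi\cdot\xi/2),\qquad \omega(\xi)=\exp\big(|\operatorname{Im}\xi|^2/2+\delta|\operatorname{Re}\xi|^2\big).$$

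**Lemma 1.** *For every $\delta>0$ there is $p\ge2$ such that the following hold. In (a) and (b), $R$ is an invariant polynomial of degree at most $n$.*

*(a) $\|\widehat R\|_*=(1+O(n^2/N))\|R\|_2$.*

*(b) For real $g=(g_1,g_2,0,\dots)$ with $|g|\le n$, one has $\|\widehat R(\cdot+g)\|_*\le Ce^{\delta|g|^2}\|R\|_p$.*

*(c) $\mathbf P(|X(V)|>r)\le Ce^{-cr^2}$ for $r\le2\sqrt N$. For a fixed polynomial $U$ in the $X_j$ and $\xi=(\xi_1,\xi_2,0,\xi_4,0,\dots)$, with $\xi_1,\xi_2\in\mathbf C$ and $\xi_4$ real and bounded,*

$$\big\|\mathbf 1_{|X|\le2\sqrt N}\,Ue_\xi\big\|_{p'}\le C\omega(\xi).$$

*Proof.* (a) Different Wiener chaoses are orthogonal, so let $f=\widehat R$ be homogeneous of degree $d$. Take $\beta=1$. A perfect matching $\pi$ of $\{1,\dots,2d\}$ defines

$$p_\pi=\sum H_{i_1i_2}\cdots H_{i_{2d-1}i_{2d}},$$

where matched indices are equal. Let $\mathfrak h$ be the group that permutes and transposes the $d$ factors. Its orbits on matchings correspond to the monomials $\prod p_j^{m_j}$, and the stabilizers have orders $\prod(aj)^{m_j}m_j!$.

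Write $f=\sum c_\pi p_\pi$ with $c$ constant on orbits. Wick's formula gives

$$\|{:}f{:}\|_2^2=|\mathfrak h|\sum_{\pi,\pi'}c_\pi\overline{c_{\pi'}}\,N^{\ell(\pi,\pi')-d},$$

where $\ell$ counts the loops of $\pi\cup\pi'$. The diagonal terms sum to $\|f\|_*^2$. The matrix $N^{\ell-d}$ has unit diagonal, positive entries and row sums $\prod_{i<d}(1+ai/N)$. It is therefore $I+O(d^2/N)$ in operator norm. For $\beta=2$, replace matchings by permutations, $\mathfrak h$ by $S_d$ acting by conjugation, and $\ell$ by the number of cycles of $\pi^{-1}\pi'$.

(b) For $g$ as in the statement, a Gaussian integral gives

$$\log\mathbf Ee^{g\cdot X(V)}=\tfrac12\,g\cdot g+O\big((|g|^2+|g|^3)/N\big).\tag{12}$$

This remains true for complex $g_1,g_2=O(\sqrt N)$.

Put $\mathcal T_1=\sqrt a\,L_0$ and $\mathcal T_2=\sqrt{2a}\,\Delta/(2N)$. By (9), $\mathcal T_i=\partial_i+B_i/N$. In degree at most $n$, the operator $B_i$ lowers the degree and is a sum of at most $n^C$ terms. Each term has a coefficient $O(n^C)$, at most two multiplications and at most two differentiations.

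Conjugation by $e^{tg\cdot\partial}$ only replaces $x$ by $x+tg$ in $B_i$. So $Y(t)=e^{tg\cdot\partial}e^{-tg\cdot\mathcal T}$ satisfies $\|Y'\|\le n^CN^{-1}\|Y\|$ on $[0,1]$. Hence

$$\|\widehat R(\cdot+g)\|_*\le2\|e^{g\cdot\mathcal T}\widehat R\|_*.$$

Now $(e^{g\cdot\mathcal T}\widehat R)(B)=\mathbf ER(B+V_g)$, where $V_g=\sqrt a\,g_1/N+\rho V$ and $\rho^2=1+\sqrt{2a}\,g_2/N$. Since $\rho^n=1+o(1)$, part (a) bounds the last norm by $2(\mathbf E|R(V_g)|^2)^{1/2}$. The density of $V_g$ relative to $V$ is proportional to $e^{g'\cdot X}$, with $g'=g+O(|g|^2/N)$. Hölder's inequality and (12) finish the proof.

(c) By (a) and hypercontractivity, all moments of $X_j$ are bounded. The function $\Gamma(X_j,X_j)$ is a polynomial in $1/N$ and the $p_i/N$, so it is bounded on the convex set $\|H\|\le3$. The complement of this set has Gaussian probability at most $Ce^{-cN}$. Concentration for a Lipschitz extension of $X_j$ gives the tail bound.

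Thus $\mathbf 1_{|X|\le2\sqrt N}Ue^{\xi_4X_4}$ is bounded in every $L^q$. By Hölder's inequality, it remains to bound $\mathbf 1_{|X|\le2\sqrt N}e_g$ in $L^r$ with $r$ close to $1$, where $g=\operatorname{Re}(\xi_1,\xi_2)$. For $|g|\le4\sqrt N$ use (12). For larger $g$ this function is at most $1$. ∎

Let $g_1,g_2$ be independent standard normal variables. Introduce the random vector

$$\zeta=\Big(\sqrt{\sigma_1^2-1}\,g_1,\ \mu_2+\sqrt{\sigma_2^2-1}\,g_2,\ 0,\ \mu_4,\ 0,\dots\Big),$$

where the square roots may be imaginary. Put $\sigma=\min(1,\sigma_1,\sigma_2)$. We fix $\delta$ small in terms of $C_0$, and take the corresponding $p$. If $\sigma>0$, Gaussian integration gives

$$\mathbf E_\zeta e_\zeta=\Psi,\qquad \mathbf E_\zeta\big[\omega(\zeta)(1+|\zeta|)^m\big]\le C_m\sigma^{-2-m}.\tag{13}$$

Call a series $\sum_{m\ge1}N^{-m/2}A_m$ *admissible* if each $A_m$ is a polynomial of degree at most $Cm$, and the absolute values of its coefficients sum to at most $(Cm)^{Cm}$.

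**Lemma 2.** *As formal series in $y=(y_1,y_2,\dots)$ and $\xi=(\xi_1,\dots,\xi_K)$,*

$$\mathbf E\,{:}e^{y\cdot x}{:}(H)=e^{A(y)}\,\mathbf E_\zeta e^{\zeta\cdot y},\qquad \mathbf E\big[e_\xi\,{:}e^{y\cdot x}{:}\big](V)=e^{\xi\cdot y+S(\xi,y)},$$

*where $A$ and $S$ are admissible. The coefficients of $A$ are fixed polynomials in the moments of the entries, and those of $S$ are fixed numbers.*

*Proof.* The $H$-expectation of a Wick-ordered monomial in the entries is given by the moment–cumulant formula, with each cumulant of $H$ replaced by its difference from that of $V$. Therefore the logarithm of the first generating function is a sum over families of closed walks, together with partitions of their steps that connect all the walks. Each block of a partition lies on one edge. It has size at least $3$, or at least $2$ if the edge is a loop.

Suppose the walks have total length $d$ and visit $v$ vertices and $e$ non-loop edges. Their graph is connected. A pattern with prescribed order of the vertices contributes $\binom NvN^{-d/2}$ times a product of cumulants of the $w_{ij}$. By (2), the number of patterns and these products are at most $(Cd)^{Cd}$. There are three cases.

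- If the non-loop edges contain a cycle, then $v\le e\le d/3$, so $v-d/2\le-d/6$.
- If they form a tree and there is no loop, each edge is crossed an even number of times. Then $d$ is even, $d\ge4e$, and $v-d/2\le1-d/4$.
- If they form a tree and there is a loop, then $d\ge4e+2$, and $v-d/2\le1/2-d/4$.

So $v-d/2\le-d/12$, except for one loop crossed twice and one edge crossed four times. In the limit, these two contribute respectively

$$\tfrac12(\sigma_1^2-1)y_1^2+\mu_2y_2,\qquad \tfrac12(\sigma_2^2-1)y_2^2+\mu_4y_4.$$

Their sum is $\log\mathbf E_\zeta e^{\zeta\cdot y}$. After expanding the binomial coefficients, every other term of order $N^{-m/2}$ has $m\le d\le6m$. Thus $A$ is admissible.

For the second formula, apply Wick's theorem to $e^{\xi\cdot X}{:}e^{y\cdot x}{:}$. Pairings within one $X_j$ are excluded, and so are all pairings within ${:}e^{y\cdot x}{:}$. A connected ribbon graph on $r$ traces has order $N^{\mathsf e-r}$, where $\mathsf e\le2$ is its Euler characteristic. No graph has $r=1$. The spheres with $r=2$ give $\xi\cdot\xi/2+\xi\cdot y$. A graph of order $N^{-l}$ has $r\le l+2$. It has at most $K(l+2)$ edges, because each edge meets some $X_j$ with $j\le K$. Counting pairings shows that $S$ is admissible. ∎

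**Lemma 3.** *For every $D$ there are $K$, $c_1>0$ and $P$ of the form stated in Theorem 1 such that, if $\sigma^2\ge1/n$,*

$$|\mathbf ER(H)-\mathbf E(WR)(V)|\le CN^{-D}\|R\|_p$$

*for all invariant polynomials $R$ of degree at most $n$. Moreover,*

$$W=\chi\,\mathbf E_\zeta\big[e_\zeta\widetilde P(\zeta,X)\big],\tag{14}$$

*where $\widetilde P$ is a polynomial of bounded degree with bounded coefficients.*

*Proof.* Let $\nu$ be a multi-index. At points where $\xi_j=0$ for $j>4$,

$$e^{-\xi\cdot y}\,\partial_\xi^\nu e^{\xi\cdot y+S(\xi,y)}=y^\nu+\sum_{m\ge1}N^{-m/2}B_{\nu,m}(\xi,y).$$

Each $B_{\nu,m}$ is a polynomial in finitely many variables, and does not depend on $K$ once $K$ is at least $4$ and at least every index occurring in $\nu$.

Fix an integer $m_0\ge4D+4$. Solving order by order, we find a differential operator $\mathcal U=1+\sum_{1\le m<m_0}N^{-m/2}\mathcal U_m(\xi,\partial_\xi)$ with polynomial coefficients such that, at these points,

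$$e^{-\xi\cdot y}\,\mathcal Ue^{\xi\cdot y+S(\xi,y)}=e^{A(y)}\quad\text{modulo }N^{-m_0/2}.\tag{15}$$

Choose $K\ge m_0$ at least as large as every index occurring in $\mathcal U$. Define $\widetilde P$ by $\mathcal Ue_\xi=\widetilde P(\xi,X)e_\xi$, and define $W$ by (14). Completing the square in $g_1,g_2$ shows that $W=\chi\Psi P$ with $P$ as stated.

To make (15) quantitative, truncate $A$ and $S$ at $m\le n^4$. In their action on $\widehat R$, this does not affect terms of degree at most $n^3$ in $\xi$. Substitute $y=\partial$, and replace $N^{-1/2}$ by a complex number $\epsilon$. By (8) and admissibility, both truncated operators have norm at most $1$ for $|\epsilon|\le N^{-1/4}$ and $|\xi|\le4n$, if $c_1$ is small. Schwarz's lemma in $\epsilon$ shows that, for $|\xi|\le n$, the two sides of (15) differ by a constant-coefficient operator of norm at most $n^CN^{-m_0/4}$.

Lemma 2 gives the exact identity

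$$\mathbf ER(H)=\mathbf E_\zeta\,(e^{A(\partial)}\widehat R)(\zeta).\tag{16}$$

We claim that also, for $\xi\in\mathbf C^K$ with $|\xi|\le2n$,

$$\mathbf E(\chi e_\xi R)(V)=(e^{S(\xi,\partial)}\widehat R)(\xi)+O(e^{-n}\|R\|_2).\tag{17}$$

Indeed, let $Q$ be the Taylor polynomial of $e^{\xi\cdot X}$ of degree $n^3$ in $\xi$. By Lemma 2, $\mathbf E(QR)(V)$ is the corresponding Taylor polynomial of $e^{\xi\cdot\xi/2}(e^{S(\xi,\partial)}\widehat R)(\xi)$. This function is bounded by $e^{Cn^2}\|R\|_2$ on $|\xi|\le4n$. Its Taylor remainder on $|\xi|\le2n$ is thus at most $2^{-n^3}e^{Cn^2}\|R\|_2$. By Lemma 1(c) and hypercontractivity,

$$\|\chi(e^{\xi\cdot X}-Q)\|_2\le2^{-n^3}\|\chi e^{2|\xi||X|}\|_2\le2^{-n^3}e^{Cn^2},\qquad \|(1-\chi)Q\|_2\le e^{-cN}N^{Cn^3}.$$

This proves (17).

Apply $\mathcal U$ to (17) at $\xi=\zeta$ with $|\zeta|\le n$, using Cauchy's estimates for the error. Constant-coefficient operators commute with translation by $\operatorname{Re}(\zeta_1,\zeta_2)$. So (8), Lemma 1(b) and (15) give

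$$\big|\mathbf E(\chi e_\zeta\widetilde PR)(V)-(e^{A(\partial)}\widehat R)(\zeta)\big|\le n^CN^{-m_0/4}\,\omega(\zeta)\|R\|_p.$$

Average this using (13). The region $|\zeta|>n$ contributes less than any power of $1/N$, times $\|R\|_p$. For the first term this follows from Lemma 1(c) and (13) with large $m$. For the second it follows from the polynomial bound in (8) and the Gaussian tails of $\zeta$. Comparison with (16) proves the lemma. ∎

**Lemma 4.** *Let $q\ge2$, $0<u\le1$, and let $\Phi$ be invariant with $|\Phi|\le1$. For every $d$ there is an invariant polynomial $R$ of degree at most $d$ with*

$$\|T_u\Phi-R\|_q\le\exp(-c_qu^qd),$$

*where $c_q>0$ depends only on $q$.*

*Proof.* Averaging over conjugations contracts $L^q$, so we may ignore invariance of $R$. By duality it suffices to bound $\phi(z)=\mathbf E[f\,T_z\Phi]$ at $z=u$, where $\|f\|_{q'}=1$ and $f$ annihilates the polynomials of degree at most $d$.

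A symmetric Markov semigroup is analytic and contractive on $L^q$ in the sector $|\arg z|<\pi/q$ [23, Chapter III]. So $|\phi|\le1$ there. By hypercontractivity, $\|T_{z_0}f\|_2\le1$ for some $z_0=z_0(q)$. This function is orthogonal to the chaoses of order at most $d$. Hence $|\phi(z)|\le e^{-d}$ for $\operatorname{Re}z\ge z_0+1$.

Put $r=2(z_0+1)$. Apply the maximum principle to $\log|\phi(z)|+d\operatorname{Re}(z/r)^q$ on the region $|z|<r$, $|\arg z|<\pi/(2q)$. It gives $|\phi(u)|\le e^{-d(u/r)^q}$. ∎

*Proof of Theorem 1.* Take $c=c_1/(10p)$. Absorbing part of $V$ into $H'$, we may assume $s=N^{-c}$. Put $u=s^2$, and regard $\varrho=\pi_N/\pi_N^G$ as an invariant function of the matrix. We first show that every Wigner matrix with Gaussian component $s'=s/2$ satisfies

$$\|T_u(\varrho-W)\|_1\le CN^{-D}.\tag{18}$$

For such a matrix $\sigma^2\ge s'\ge1/n$. So Lemma 3 applies, and $\|W\|_{p'}\le N^C$ by (13), (14) and Lemma 1(c).

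Let $\Phi$ be invariant with $|\Phi|\le1$. Lemma 4 gives $R$ of degree at most $n/2$ such that $f=T_u\Phi-R$ satisfies $\|f\|_{2p}\le e^{-\sqrt n}$. Then $\mathbf E(Wf)(V)$ is negligible. In view of Lemma 3, (18) follows if $\mathbf Ef(H)$ is negligible too.

Write $\mathbf Ef(H)=\mathbf Eh(H')$, where $h(B)=\mathbf Ef(\sqrt{1-s'}B+\sqrt{s'}V)$. A Gaussian shift and the Cauchy–Schwarz inequality give

$$|h(B)|^2\le\exp\Big(\frac{N\operatorname{Tr}(B-B')^2}{as'}\Big)\,\mathbf E\big|f(\sqrt{1-s'}B'+\sqrt{s'}V)\big|^2.$$

Let $\Omega$ be the first event in (7), with $\varepsilon=c$. Both $h(B)$ and the last expectation depend only on the spectra. So for $B,B'\in\Omega$ we may take both matrices diagonal with ordered entries, and the exponential is at most $\exp(8N^{2c})$. Average over $B'$ distributed as $V$ and restricted to $\Omega$. This yields

$$\sup_\Omega|h|^2\le2\exp(8N^{2c})\,\|f\|_2^2\le e^{-\sqrt n}.$$

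Lemma 3 applied to $|R|^2$ gives $\mathbf E|h(H')|^2\le\mathbf E|f(H)|^2\le N^C$. By (7), the complement of $\Omega$ therefore contributes less than any power of $1/N$. This proves (18).

It remains to remove $T_u$. By (11), each application of $\mathcal L$ to the integrand in (14) raises its polynomial degree in $\zeta$ by at most two. Lemma 1(c) and (13) give

$$\|(1-T_u)^mW\|_1\le u^m\|\mathcal L^mW\|_1\le C_mu^m\sigma^{-2m-C}\le C_m's^{m-C}.\tag{19}$$

This is $O(N^{-D})$ for large fixed $m$.

The matrix in the theorem has the law of $e^{-t}H''+\sqrt{1-e^{-2t}}\,V$, where $1-e^{-2t}=s/2$ and $H''$ has Gaussian component $s/2$. Let $\varrho''$ and $W''$ correspond to $H''$. Then $\varrho=T_t\varrho''$ and $t\ge u$. So (18) and (19) for $H''$ give $\|(1-T_u)^m\varrho\|_1=O(N^{-D})$. Finally, $1-(1-T_u)^m$ is $T_u$ times a polynomial in $T_u$. Hence (18) and (19) for $H$ imply (4). ∎

We now turn to entries without a Gaussian component. Write $F_I=\prod_{i\in I}F_i$ for $I\subset\{1,\dots,k\}$. For $0\le s\le1/2$ define

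$$(H_s)_{ij}=\frac{b_{ij}H_{ij}}{1-s}+\sqrt s\,V_{ij},$$

where the $b_{ij}=b_{ji}$ are independent Bernoulli variables with mean $(1-s)^3$. Then $H_0=H$, and $H_s$ is a Wigner matrix with Gaussian component $s$. Its moments are smooth in $s$. Its off-diagonal moments of order at most three do not depend on $s$.

**Lemma 5.** *For all $c,D>0$ there is $m$ such that, with $s=N^{-c}$,*

$$\mathbf EF_I(H)=\sum_{j=1}^m(-1)^{j-1}\binom mj\,\mathbf EF_I(H_{js})+O(N^{-D}).$$

*Proof.* The error is an $m$-th finite difference. So it suffices to prove $|\partial_s^m\mathbf EF_I(H_s)|\le C_mN^{k+1}$ for every $m$.

We first bound derivatives in the matrix entries. By a resolvent expansion, the second estimate in (7) persists, with constant $3$, when boundedly many entries are replaced by arbitrary numbers of size $O(N^{-1/4})$. Ward's identity gives $|\partial_\eta G_{ij}|\le\max_l|G_{ll}|/\eta$. It follows that $|G_{ij}(E+i\eta)|\le CN^\varepsilon/(N\eta)$ for $0<\eta\le N^{-1+\varepsilon}$.

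Write

$$F_i=\frac1{\pi N}\int\bar\partial\widetilde f_i(z)\operatorname{Tr}G(E_i+z/N)\,d^2z,$$

where $\widetilde f_i$ is a compactly supported extension of $f_i$ and $\bar\partial\widetilde f_i$ vanishes to high order on $\mathbf R$. A derivative of order $l\ge1$ of $N^{-1}\operatorname{Tr}G$ is a sum of products of one entry of $G^2/N$ and $l-1$ entries of $G$. It is thus $O((N^\varepsilon/|\operatorname{Im}z|)^{l+1})$. Hence every derivative of $F_I$ of fixed order is $O(N^{k+1})$, uniformly in the replaced entries, outside an event of probability smaller than any power of $1/N$. It is always $O(N^C)$.

Now differentiate the product law of the entries $m$ times in $s$. At most $m$ factors are affected. By the heat equation, a derivative of order $r\ge1$ of one factor is a combination of expectations of derivatives of order at most $2r$ in that entry, with weights polynomial in $w_{ij}$. This functional annihilates polynomials of degree at most three off the diagonal, and of degree at most one on it.

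We may therefore subtract the corresponding Taylor polynomial in each affected entry. This gains $N^{-2}$ for an off-diagonal entry and $N^{-1}$ for a diagonal one, which compensates for the number of choices. Entries larger than $N^{-1/4}$ contribute negligibly by (2). ∎

*Proof of Theorem 2.* Let $W_s$ be the weight belonging to $H_s$. Since $|F_I|\le CN^k$, Theorem 1 lets us replace $\mathbf EF_I(H_{js})$ in Lemma 5 by $\mathbf E(W_{js}F_I)(V)$, with error $O(N^{k-D})$.

For small $s$, the parameters $\sigma_1,\sigma_2$ stay away from zero. Thus $\partial_s^mW_s$ is $\chi\Psi_s$ times a polynomial with bounded coefficients. It is bounded in $L^1$ by (13) and Lemma 1(c). The same finite difference formula therefore extrapolates the $W_{js}$ back to $W_0$. ∎

For Theorem 3 we recall the correlation functions of $V$; see [21] and [1, Section 3.9]. Let $\psi_j$ be the orthonormal Hermite functions of the form (polynomial of degree $j$)$\,\times\,e^{-Nx^2/4}$, with positive leading coefficients. From now on $x,y$ denote spectral variables. Put

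$$K_N(x,y)=\frac{\psi_N(x)\psi_{N-1}(y)-\psi_{N-1}(x)\psi_N(y)}{x-y}.$$

For $\beta=2$ let $\mathsf k=K_N/N$. For $\beta=1$ let

$$\mathsf k(x,y)=\begin{pmatrix}S_N(x,y)/N&-\partial_yS_N(x,y)/N^2\\ \int_y^xS_N(t,y)\,dt-\frac12\operatorname{sgn}(x-y)&S_N(y,x)/N\end{pmatrix},$$

where $S_N(x,y)=K_N(x,y)+\psi_{N-1}(x)h_N(y)$ and

$$h_N(y)=\frac N4\int\operatorname{sgn}(y-t)\psi_N(t)\,dt+\frac{\mathbf 1_{N\text{ odd}}}{\int\psi_{N-1}}.$$

The last term is absent for even $N$. The connected $m$-point function is

$$r_m(x_1,\dots,x_m)=(-1)^{m-1}N^m\sum\operatorname{tr}\,\mathsf k(x_{i_1},x_{i_2})\cdots\mathsf k(x_{i_m},x_{i_1}).\tag{20}$$

The sum runs over the $(m-1)!$ cyclic orders, and $\operatorname{tr}$ is the normalized trace.

Let $u$ be analytic in $|x|<3$, with $\|u\|=\sup|u|\le N^{1/4}$, and put $x^u=x+u(x)/N$. For real $x,y$ we define $\mathsf k(x^u,y^u)$ by analytic continuation, keeping $\operatorname{sgn}(x-y)$ unchanged. Set

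$$\kappa_I(u)=\sum_{\{J_1,\dots,J_m\}}\int r_m(x_1^u,\dots,x_m^u)\prod_{l=1}^m\Big[\Big(1+\frac{u'(x_l)}N\Big)\prod_{i\in J_l}f_i\big(N(x_l-E_i)\big)\Big]dx,$$

where the sum runs over the partitions of $I$. Put $Z_I(u)=\sum_\pi\prod_{J\in\pi}\kappa_J(u)$, again summing over partitions of $I$.

For real $u$, these are the cumulants and moments of the $F_i$ after the bulk eigenvalues of $V$ are moved by the inverse of $x\mapsto x^u$. They depend analytically on $u$. The next lemma expresses any Wigner spectrum as a complex mixture of such deformed Gaussian spectra.

**Lemma 6.** *For every Wigner matrix and every $D$ there is a complex measure $\nu$ of total mass one on such functions $u$, with $\int e^{M\|u\|}d|\nu|\le C_M$ for every $M$, such that for all $I$*

$$\mathbf EF_I(H)=\int Z_I(u)\,d\nu(u)+O(N^{-D}).$$

*Proof.* Use Lemma 5 and Theorem 1 with a larger $D$. It is then enough to represent $\mathbf E(WF_I)(V)$ when $\sigma^2\ge N^{-c}$, with bounds on $\nu$ independent of $\sigma$. Write $\langle\Phi\rangle_\xi=\mathbf E(\chi e_\xi\Phi)(V)$. By (14), we must study $\mathbf E_\zeta\langle\widetilde PF_I\rangle_\zeta$. By (13), we may restrict to $|\zeta|\le N^{1/5}$.

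The operators $L_i$, and their flows for bounded real times, act on $F_I$ through its test functions. They keep the $f_i$ in a bounded subset of $C_c^\infty$. Any $\Phi$ obtained by boundedly many such operations is therefore $O(N^k)$.

For a polynomial $U$ in the $X_j$, (10) and (11) give

$$\langle(X_j-\xi_j)U\Phi\rangle_\xi=\Big\langle\frac{\partial U}{\partial X_j}\Phi+UL^{(j)}\Phi\Big\rangle_\xi+\frac1N\sum\langle U'\Phi'\rangle_\xi+O(e^{-cN}\omega(\xi)).\tag{21}$$

The sum is finite. Each $U'$ is a polynomial in $\xi$, $1/N$ and the $X_l$, and each $\Phi'$ is $\Phi$ or some $L_i\Phi$. The error comes from differentiating $\chi$ and is bounded by Lemma 1(c).

By induction on the degree of $U$, (21) removes the polynomial factor, up to terms of the same form carrying an extra factor $1/N$. After finitely many repetitions, Lemma 1(c) and (13) make the remaining terms $O(N^{-D})$ on average over $\zeta$. So $\langle U\Phi\rangle_\xi$ may be replaced by a finite sum of terms $\langle L_{i_1}\cdots L_{i_r}\Phi\rangle_\xi$, with coefficients polynomial in $\xi$ and $1/N$.

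Next we remove $\xi_4$. Put $\xi(t)=(\xi_1,\xi_2,0,t,0,\dots)$ and $\Phi_t=e^{(\xi_4-t)L^{(4)}}\Phi$. Then

$$\frac d{dt}\langle\Phi_t\rangle_{\xi(t)}=\big\langle(X_4-t-L^{(4)})\Phi_t\big\rangle_{\xi(t)}.$$

By (21), the right side carries a factor $1/N$. Integrate from $0$ to $\xi_4$, remove the new polynomial factors, and iterate.

Up to $O(N^{-D})$, we obtain a finite sum of integrals, over bounded times, of terms

$$\langle A_1\cdots A_rF_I\rangle_{(\zeta_1,\zeta_2,0,\dots)}.$$

Their coefficients are $O((1+|\zeta|)^C)$, and each $A_l$ is some $L_i$ or a flow of $L^{(4)}$. In these terms $\chi$ may be dropped, at a cost $O(e^{-cN+C|\zeta|^2})$.

For real $\xi=(\xi_1,\xi_2,0,\dots)$, weighting by $e_\xi$ amounts to multiplying by $\mathbf Ee_\xi$ and replacing $V$ by

$$\rho V+\rho^2\sqrt a\,\xi_1/N,\qquad \rho^{-2}=1-\sqrt{2a}\,\xi_2/N.$$

Write each $L_i$ as the derivative at time zero of its flow. The term above then equals $\mathbf Ee_\xi$ times a derivative of $Z_I(u)$ in these auxiliary times. Here $u$ is analytic in those times and in $\xi_1,\xi_2$, and $\|u\|\le C(1+|\xi|)$.

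By analyticity, this identity holds for complex $\xi_1,\xi_2$ with $|\xi|\le N^{1/5}$. There $\mathbf Ee_\xi=O(1)$ by (12). Cauchy's formula turns the derivatives into integrals over unit circles. Together with the average over $\zeta$, this defines $\nu$, independently of $I$. Its exponential moments are bounded because $\zeta$ is Gaussian with bounded parameters. The case $I=\emptyset$ shows that its mass is $1+O(N^{-D})$, so we may normalize it, having increased $D$ if necessary. ∎

**Lemma 7.** *For $x,y$ in a compact subset of $(-2,2)$,*

$$|\mathsf k(x^u,y^u)|\le\frac{e^{C(1+\|u\|)}}{1+N|x-y|},\qquad |\mathsf k(x^u,y^u)-\mathsf k(x,y)|\le\frac{e^{C(1+\|u\|)}}N.$$

*Proof.* Write $x=2\cos\vartheta$ and $\theta(x)=\vartheta-\sin\vartheta\cos\vartheta$, so that $\theta'(x)=-\sin\vartheta$. We use the Plancherel–Rotach asymptotics in a fixed complex neighbourhood of a bulk interval [10]. For $j=N-1,N$,

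$$\psi_j=A_j^+e^{iN\theta}+A_j^-e^{-iN\theta},\qquad A_j^\pm=\frac{e^{\pm i((j-N+1/2)\vartheta-\pi/4)}}{2\sqrt{\pi\sin\vartheta}}+O(N^{-1}),$$

with analytic $A_j^\pm$.

We first check that $h_N(0)=O(1)$. For even $N$ it vanishes. For $N=2m+1$, integrate the recurrence

$$2N^{-1/2}\psi_j'=\sqrt j\,\psi_{j-1}-\sqrt{j+1}\,\psi_{j+1}$$

over $(0,\infty)$. With $b_j=4^{-j}\binom{2j}j$, one has $\psi_{2j}(0)=(-1)^j(N/2\pi)^{1/4}b_j^{1/2}$ and $\sum_j(-1)^jb_j=2^{-1/2}$. Solving the resulting recursion gives

$$h_N(0)=\Big(\frac N{2\pi}\Big)^{1/4}b_m^{-1/2}\sum_{j>m}(-1)^jb_j=O(1).$$

Since $h_N'=N\psi_N/2$, integration by parts yields $h_N(y)=O(e^{CN|\operatorname{Im}y|})$.

Insert the asymptotics into $K_N$, and put $v=N(\theta(y)-\theta(x))$. In the numerator, the coefficients of $e^{\pm iN(\theta(x)+\theta(y))}$ vanish at $x=y$. Those of $e^{\mp iv}$ equal $\pm ic_N(y)/(2\pi)$ there, with $c_N=1+O(1/N)$. Also, $1/(x-y)-\theta'(x)/(\theta(x)-\theta(y))$ is analytic. Hence both $K_N$ and $S_N$ have the form

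$$-c_N(y)\,\theta'(x)\frac{\sin v}{\pi v}+\sum_\pm B_\pm(x,y)e^{\pm iN\theta(x)},$$

where the $B_\pm$ are analytic in $x$ on a fixed neighbourhood and are $O(e^{CN|\operatorname{Im}y|})$ there.

For the upper right entry of $\mathsf k$, apply Cauchy's estimate in $y$ on a circle of radius $1/N$. For the lower left entry, integrate the $B_\pm$ terms by parts. We find that, up to an error $O(N^{-1}e^{CN(|\operatorname{Im}x|+|\operatorname{Im}y|)})$, each entry of $\mathsf k$ is a fixed analytic function of $x,y$ times one of

$$\frac{\sin v}v,\qquad \Big(\frac{\sin v}v\Big)',\qquad \int_0^v\frac{\sin t}t\,dt-\frac\pi2\operatorname{sgn}(x-y).$$

Replacing real $x,y$ by $x^u,y^u$ changes $v$ by $O(\|u\|\,|x-y|)$. Along this change, the three functions and their derivatives are at most $e^{C(1+\|u\|)}/(1+N|x-y|)$. Both estimates follow. ∎

*Proof of Theorem 3.* Give the pair $\{i,j\}$ the weight $(1+N|E_i-E_j|)^{-1}$. Let $t(I)$ be the product of these weights over consecutive elements of $I$, with $t(I)=1$ for a singleton. The ordered path is a minimal spanning tree for points on a line. So the product of the weights along any tree on $I$ is at most $t(I)$.

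We claim that

$$|\kappa_I(u)-\kappa_I(0)|\le e^{C(1+\|u\|)}\,t(I)/N.\tag{22}$$

In the definition of $\kappa_I$, a block $J_l$ contributes only if its energies are within $O(1/N)$ of each other. Each integration is over an interval of length $O(1/N)$, which cancels the factor $N^m$ in (20).

Expand the difference of the cyclic products by changing one factor at a time. By Lemma 7, the changed factor contributes $1/N$. The remaining kernels connect all the blocks. Adding edges of weight of order one inside the blocks gives a tree on $I$. A change in a Jacobian factor likewise contributes $O(\|u\|/N)$. This proves (22).

Apply Lemma 6 with large $D$, and then the formula of total cumulance [8]. That formula is algebraic, so it holds for complex measures of mass one. We get

$$\kappa_H=\sum_\pi\operatorname{cum}_\nu\big(\kappa_J(u):J\in\pi\big)+O(N^{-k}),$$

where $\pi$ runs over the partitions of $I=\{1,\dots,k\}$.

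The one-block partition gives $\kappa_V+O(t(I)/N)$ by (22). For any other partition, we may subtract the constants $\kappa_J(0)$ without changing the cumulant. By (22) and the exponential moments of $\nu$, its contribution is at most

$$CN^{-|\pi|}\prod_{J\in\pi}t(J).$$

The paths on the blocks can be joined into a tree on $I$ by $|\pi|-1$ edges, each of weight at least $1/(5N)$. So this contribution is $O(t(I)/N)$, and so is the error $N^{-k}$. This proves (5).

Finally, every cycle through the energies has an edge of length at least $(E_k-E_1)/k$. Separate this edge from the rest and use the first estimate of Lemma 7 with $u=0$. As in the proof of (22), this gives the bound (6) for $\kappa_V$. Together with (5), it gives (6) for $\kappa_H$. ∎
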